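\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator*{\avg}{avg}

\title{\bf The Cost of Making Every Agent Stationary in Cooperative Multi-Agent Reinforcement Learning with a Directed Coordination Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cooperative multi-agent reinforcement learning, local value-functions make the policy gradient of the \emph{average} agent small at a rate independent of the number $N$ of agents. We ask what it costs to make the expected squared gradient of \emph{every} agent at most $\epsilon$. Each agent is assumed to influence, and be influenced by, at most $D$ agents. Returns are Lipschitz and smooth, with a bounded initial gap. For a large constant $D$ and small $\epsilon$ we prove two worst-case lower bounds. First, every distributed algorithm needs $\Omega(\log N)$ communication rounds, even with scalar policies, bounded rewards, a known graph and shared randomness. Second, every algorithm, even a centralized one with exact gradients, needs $2^{\Omega(1/\epsilon)}$ episodes on a network of $2^{O(1/\epsilon)}$ agents with $O(1/\epsilon)$ parameters each and rewards not bounded below. A distributed algorithm that uses unbiased local gradient estimates of bounded variance reaches the target in time average after $2^{O(1/\epsilon)}\log N$ episodes. Hence neither the factor $\log N$ nor the order of the exponent can be improved.
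\end{abstract}

\section{Introduction}

A main purpose of graph structure in cooperative multi-agent reinforcement learning (MARL) is to make learning in a large network as easy as in a small one \cite{qu,tang,jing1,jing2}. For a directed coordination graph, Jing, Bai, George, Chakrabortty and Sharma \cite{jing1} give each agent a \emph{local value-function}, the sum of the returns of the agents it can reach. They show that it has the same partial gradient as the global objective. Each agent can therefore estimate its gradient without consensus, with a variance that involves only local quantities. The follow-up \cite{jing2} extends this to coupled rewards and sparser communication.

The convergence theorem of \cite{jing1} controls the sum of all agents' squared gradients. A bound on this sum can be made free of $N$ by dividing it by $N$, but it then says little about any given agent. Since each agent has an exact local objective, one would expect each agent to have its own guarantee, at a local cost. We show that this is false for every distributed algorithm, even when all local value-functions involve boundedly many agents. We also determine how the cost depends on the network size and on the accuracy.

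Throughout, reachable sets have size at most $D$ in both directions, and returns are Lipschitz and smooth with a bounded initial gap. With exact gradients, the average agent then reaches squared gradient $\epsilon$ in $O(1/\epsilon)$ episodes. Our results for the worst agent are as follows. The two lower bounds take $D$ to be a large absolute constant.

\begin{enumerate}
\item \emph{No distributed algorithm is independent of the network size} (Theorem \ref{th:size}). On certain graphs, a small constant accuracy requires information to travel $\Omega(\log N)$ hops. Policies are scalar, rewards are bounded, and the agents know the graph and share randomness. Gallay and Slijep\v{c}evi\'c \cite{gallay} show that gradient dynamics on unbounded domains approach equilibrium locally in dimensions one and two, and may fail to do so in higher dimensions. That obstruction concerns particular dynamics, whereas ours concerns all algorithms. Balliu et al.\ \cite{balliu} solve finite-label local potential problems in $\mathrm{polylog}\,N$ rounds when the potentials are known. The lower bounds discussed there require all nodes to be correct at once. Ours tolerates a constant expected error at every agent.

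\item \emph{Accuracy has an exponential cost} (Theorem \ref{th:acc}). Even a centralized algorithm with exact gradients needs $2^{\Omega(1/\epsilon)}$ episodes, on networks of $2^{O(1/\epsilon)}$ agents with $O(1/\epsilon)$ parameters each. The rewards in these networks are bounded above but not below. Thus no bound polynomial in $1/\epsilon$, $\log N$ and the policy dimension holds on our class. For a single smooth function, the tight bound in the same units is $\Theta(1/\epsilon)$ \cite{carmon}.

\item \emph{Both dependences are attained} (Theorem \ref{th:upper}). Gradient ascent on local value-functions, with a rule that pauses some agents, needs $2^{O(1/\epsilon)}\log N$ episodes. It works with any unbiased estimator of bounded variance, including the one-point oracle of \cite{jing1} for the smoothed objective. The guarantee is the worst agent's time average. Zhou et al.\ \cite{zhou} use the same kind of criterion for Nash gaps. Their bounds are free of $N$, but they hold up to localization and approximation errors and under further assumptions.
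\end{enumerate}

Section \ref{sec:pf} formulates the problem. Sections \ref{sec:size} and \ref{sec:acc} prove the lower bounds. Section \ref{sec:alg} gives the algorithm and its analysis, and Section \ref{sec:conc} lists what remains open.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm, $\nabla_i$ is the gradient in $\theta_i$, and $\avg$ is the uniform average over a finite set. In a graph, $B(u,r)$ is the ball of radius $r$ about $u$. The letters $c,C$ denote positive constants that may change from line to line. Symbols introduced for a construction are local to its section.

\section{Problem Formulation}\label{sec:pf}

\subsection{Cooperative MARL with Local Value-Functions}

We use the model of \cite{jing1}. The agents are the vertices of a directed coordination graph $\mathcal{G}_C$. The transition of an agent depends on its own state and action and on those of its in-neighbors. Its policy has a parameter $\theta_i\in\R^{d_i}$ and observes these states. Its reward depends on its own state and action. Let $J_j(\theta)$ be the expected return of agent $j$ in one episode. The team maximizes $J=\sum_jJ_j$.

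Let $\cD_i$ consist of $i$ and the agents reachable from $i$, and let $\cA_j=\{i:j\in\cD_i\}$. Then $J_j$ depends only on $(\theta_i)_{i\in\cA_j}$. So the local value-function $\hat J_i=\sum_{j\in\cD_i}J_j$ satisfies $\nabla_i\hat J_i=\nabla_iJ$ \cite[Lemma 1]{jing1}. The \emph{learning graph} links $i$ with the other members of $\cD_i$. We allow its links to be used in both directions.

\begin{assumption}\label{as:graph}
$|\cD_i|\le D$ and $|\cA_i|\le D$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For all $j$, both $J_j$ and $\nabla J_j$ are $1$-Lipschitz, and $\sup J_j-J_j(0)\le1$.
\end{assumption}

Any other common bound reduces to $1$ by scaling the rewards. For policies $\theta^1,\dots,\theta^K$ used in $K$ episodes, the goal is
\begin{equation}\label{eq:goal}
\max_i\ \frac1K\sum_{k=1}^K\E\|\nabla_iJ(\theta^k)\|^2\le\epsilon .
\end{equation}
The assumptions make $\nabla J$ $D$-Lipschitz and give $\sup J-J(0)\le N$. Hence, if $\max_i$ is replaced by $\avg_i$, exact gradient ascent with step $1/D$ achieves $2D/K$.

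We state the lower bounds for $\max_i\E\|\nabla_iJ(\theta)\|^2$, where $\theta$ is an arbitrary random output. Taking $\theta=\theta^k$ for a uniformly random $k$ shows that they apply to \eqref{eq:goal}.

\subsection{Distributed Algorithms and Test Environments}

In both lower bounds, every agent is either an \emph{actor}, with no incoming edges, or a \emph{sink}, with no outgoing edges.

\begin{lemma}\label{le:mdp}
On such a graph, let $F_j$ be any function of the parameters of the in-neighbors of sink $j$. There is a two-step MDP in the above model with $J_j=F_j$ for sinks and $J_i=0$ for actors. An episode reveals only the actions played and the values of the $F_j$ at them.
\end{lemma}

\begin{proof}
Actor $i$ has one state and plays the action $\theta_i$. A sink starts in a blank state with reward $0$. Its next state is the list of its in-neighbors' actions, and its reward there is $F_j$ of that list. The discount factor is $1$.
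\end{proof}

It therefore suffices to specify the returns of the sinks. A rule for choosing $\theta$ is \emph{$r$-local} if each $\theta_i$ is a function of the labeled graph $\mathcal{G}_C$, of a random seed shared by all agents, and of the entire functions $J_j$ for $j$ within distance $r$ of $i$ in the learning graph.

An algorithm is \emph{distributed} if it makes a bounded number of exchanges over the learning graph per episode. Message length and computation are unrestricted. In the environments of Lemma \ref{le:mdp}, its first $K$ policies are $O(K)$-local, since any observation noise can be included in the seed.

\section{Lower Bound in the Network Size}\label{sec:size}

\begin{theorem}\label{th:size}
There are absolute constants $D$ and $c,\epsilon_0>0$ with the following property. For every sufficiently large $N$ there is a weakly connected coordination graph with at most $N$ agents and $d_i=1$ that satisfies Assumption \ref{as:graph}. For every $r$-local rule on this graph with $r\le c\log N$, there are returns satisfying Assumption \ref{as:smooth} and $|J_j|\le1$ for which
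\[
\max_i\E|\nabla_iJ(\theta)|^2\ge\epsilon_0 .
\]
In particular, a distributed algorithm needs $\Omega(\log N)$ episodes to guarantee \eqref{eq:goal} with $\epsilon<\epsilon_0$.
\end{theorem}

The proof gives each actor a target that depends on averages over many other actors. Each of those has little effect on the average, so the cooperative objective enforces a one-way recursion. We choose a recursion with no approximate solution of finite depth, and hide its layers in a regular graph.

\subsection{A Recursion with No Local Solution}

Fix disjoint closed intervals $I_1,\dots,I_{200}\subset(-\frac12,\frac12)$ of positive length. Let $\varphi_t:[-1,1]\to[-1,1]$ be smooth, equal to $-1$ to the left of $I_t$ and to $1$ to its right. A \emph{mark} is a pair $(s,t)\in\{\pm1\}\times\{1,\dots,200\}$. Define
\[
f_{s,t}(y_1,y_2)=\tfrac{\pi}{4}\big(1-s\varphi_t(y_1)\varphi_t(y_2)\big),\qquad G_{s,t}=\cos(2f_{s,t}).
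\]
If $y_1,y_2\notin I_t$, then $G_{s,t}=s\varphi_t(y_1)\varphi_t(y_2)\in\{\pm1\}$. Let $\Lambda$ bound the first partial derivatives of all $f_{s,t}$.

A \emph{type} is an infinite rooted binary tree with a mark at every node. We write it as $\omega=(s,t,\omega^1,\omega^2)$, listing the root mark and the two subtrees. A random type has independent uniform marks.

The next lemma adapts the parity obstruction of Simon and Tomkowicz \cite{simon}. The resampling argument follows Gamarnik and Sudan \cite{gamarnik}.

\begin{lemma}\label{le:xor}
If $m(\omega)\in[-1,1]$ depends on finitely many marks, then
\[
e:=\E\big|m(\omega)-G_{s,t}(m(\omega^1),m(\omega^2))\big|\ge\tfrac1{200}.
\]
\end{lemma}

\begin{proof}
Suppose $e<1/200$. The error inside the expectation then exceeds $1/2$ with probability less than $0.01$. Since $t$ is independent of $\omega^1,\omega^2$, the probability that $m(\omega^1)$ or $m(\omega^2)$ lies in $I_t$ is at most $0.01$. Outside these two events $|m(\omega)|\ge1/2$. Hence $\Pr(|m(\omega)|<1/2)<0.02$, and the same holds for $\omega^1$ and $\omega^2$.

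Let $x(\omega)\in\{\pm1\}$ be the sign of $m(\omega)$, with value $1$ at zero. If $|m(\omega^1)|,|m(\omega^2)|\ge1/2$ and the error is at most $1/2$, then
\begin{equation}\label{eq:xor}
x(\omega)=s\,x(\omega^1)x(\omega^2).
\end{equation}
So \eqref{eq:xor} fails with probability less than $0.05$.

Obtain $\tilde\omega$ from $\omega$ by resampling each mark independently with probability $z$. Put $g(z)=\E[x(\omega)x(\tilde\omega)]$. This is a polynomial in $z$ with $g(0)=1$. Applying \eqref{eq:xor} to both types gives
\[
|g(z)-(1-z)g(z)^2|<0.2 .
\]
Thus $g(1)<0.2$, and $g(z)=1/2$ for some $z\in(0,1)$. There the left side is at least $1/4$, a contradiction.
\end{proof}

\subsection{Coordination Graph and Reward Design}

Let $b\ge a\ge2$ be integers to be chosen, such that $\Delta=2a+2b$ equals $p+1$ for a prime $p\equiv1\pmod 4$. For every large prime $q\equiv1\pmod{4p}$, Lubotzky, Phillips and Sarnak \cite{lps} construct a connected, non-bipartite, $\Delta$-regular graph $H$ on $q(q^2-1)/2$ vertices. Its girth is at least $2\log_pq$, and its nontrivial eigenvalues have modulus at most $2\sqrt{\Delta-1}$. By the prime number theorem for progressions, we may take $N/4\le|H|\le N/2$. For small $c$, the girth then exceeds $2r+4$.

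We use one consequence of the eigenvalue bound; see \cite{lp}. The transition matrix of the non-backtracking walk on the directed edges of $H$ has the simple eigenvalue $1$, and all its other eigenvalues have modulus at most $(\Delta-1)^{-1/2}$. Put $\lambda=a^{-1/4}>(\Delta-1)^{-1/2}$. After $n$ steps, this walk is within total variation $C_H\lambda^n$ of uniform, where $C_H$ does not depend on $n$.

For each $v\in H$, the coordination graph has an actor $v$ and a sink $v'$. Edges go to $v'$ from $v$ and from its neighbors in $H$. Assumption \ref{as:graph} holds with $D=\Delta+2$.

Let $\mathbb{T}$ be the infinite $\Delta$-regular tree with a base vertex $o$. Orient each edge from a \emph{child} to a \emph{parent} and color it $1$ or $2$, so that every vertex has $b$ children and $a$ parents of each color. Let $\Gamma$ be the group of automorphisms that preserve orientation and color. Every isomorphism between two subtrees that preserves them extends to an element of $\Gamma$. We put two independent random structures on $\mathbb{T}$.
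\begin{itemize}
\item A covering map $\Pi:\mathbb{T}\to H$. Choose $\Pi(o)$ uniformly, and extend outward by uniform bijections between the remaining neighbors.
\item Types $\omega_u$ such that every color-$\ell$ child of $u$ has type $\omega_u^\ell$. Draw $\omega_o$ at random and extend outward. A step to a child is determined. A step to a color-$\ell$ parent uses the current type as subtree $\ell$, and draws the root mark and the other subtree afresh.
\end{itemize}
The pair of types on an edge has the same law whichever end is drawn first. So the law of $(\Pi,\omega)$ does not depend on the base vertex, and it is $\Gamma$-invariant.

The map $\Pi$ is injective on $B(o,r+2)$. For $u\in B(o,r+1)$, let $(s_u,t_u)$ be the root mark of $\omega_u$, and set
\begin{equation}\label{eq:reward}
J_{\Pi(u)'}=\kappa\cos\big(\theta_{\Pi(u)}-f_{s_u,t_u}(\bar y_{u,1},\bar y_{u,2})\big),\qquad
\bar y_{u,\ell}=\avg_{w}\ \cos2\theta_{\Pi(w)} ,
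\end{equation}
where $w$ ranges over the color-$\ell$ children of $u$. All other returns are zero. A small constant $\kappa>0$ ensures Assumption \ref{as:smooth} and $|J_j|\le1$.

\subsection{Concentration of Local Decisions}

Fix an $r$-local rule and its seed. For any $u\in\mathbb{T}$, let $X_u$ be the value of $\cos2\theta_{\Pi(u)}$ that the rule produces when the construction \eqref{eq:reward} is centered at $u$. It depends only on $\Pi$ restricted to $B(u,r+1)$ and on the root marks in $B(u,r)$. For $o$ and its neighbors, it is also the value produced in the instance centered at $o$.

The process $(X_u,\omega_u)$ is $\Gamma$-invariant. Hence $\E[X_u\mid\omega_u]=m(\omega_u)$ for a single function $m$. Every root mark in $B(u,r)$ is either a mark of $\omega_u$ of depth at most $r$, or is drawn afresh. So $m$ depends on finitely many marks.

Let $\bar X_\ell$ be the average of $X_w$ over the color-$\ell$ children of $o$. These children see one another and the mark of $o$, so their decisions need not be independent. The next lemma shows that their average concentrates anyway, uniformly in $r$. Its proof uses the spectral method of \cite{bsv}.

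\begin{lemma}\label{le:conc}
For $\ell=1,2$, we have $\E\big(\bar X_\ell-m(\omega_o^\ell)\big)^2\le3/\sqrt a$.
\end{lemma}

\begin{proof}
Put $Y_u=X_u-m(\omega_u)$, so that $\E Y_u^2\le1$. Let $Q$ be the kernel of the walk that moves to a uniform color-$\ell$ parent and then to a uniform color-$\ell$ child of that parent. Let $\mathcal{S}$ be the set of vertices it can reach from $o$. All vertices of $\mathcal{S}$ have the same type.

The group $\Gamma$ maps any ordered pair in $\mathcal{S}$ to any other pair at the same distance. Thus $Q$, the kernel $M(u,w)=\E Y_uY_w$, and their product depend only on distance. In particular they are symmetric, so $Q$ and $M$ commute. Define $q_k=(Q^kM)(o,o)$. The quantity to be bounded equals $q_1$. By Cauchy--Schwarz,
\[
q_k^2\le\E\Big(\sum_wQ^k(o,w)Y_w\Big)^2=(Q^kMQ^k)(o,o)=q_{2k}.
\]
Iterating from $k=1$ gives
\begin{equation}\label{eq:power}
q_1\le\limsup_{k\to\infty}|q_k|^{1/k}.
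\end{equation}

Let $w\in\mathcal{S}$ be at distance $n\ge2r+4$ from $o$. The path between them contains a vertex of $\mathcal{S}$ outside $B(o,r)\cup B(w,r)$. Generating the types from that vertex shows that the types on the two balls are independent given $\omega_o=\omega_w$. If the restrictions of $\Pi$ to $B(o,r+1)$ and $B(w,r+1)$ were also independent, we would have $M(o,w)=0$.

Given the first restriction, the image of the rest of the path is a non-backtracking random walk. The conditional law of the second restriction is determined by the image of the first edge of the path inside $B(w,r+1)$. Hence the joint law of the two restrictions is within total variation $C'\lambda^n$ of the product law. After enlarging $C'$,
\[
|M(o,w)|\le C'\lambda^{\mathrm{dist}(o,w)}\qquad\text{for all }w\in\mathcal{S}.
\]
Here $C'$ may depend on $H$ and $r$.

A step of $Q$ increases the distance from $o$ by $2$, except with probability at most $1/a+1/b\le2/a$. It never decreases the distance by more than $2$. Therefore
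\[
|q_k|\le C'\big(\lambda^2+\tfrac2a\lambda^{-2}\big)^k=C'(3/\sqrt a)^k .
\]
Substituting this in \eqref{eq:power} removes $C'$ and proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
Let $i=\Pi(o)$, $G=G_{s_o,t_o}$ and $f=f_{s_o,t_o}(\bar X_1,\bar X_2)$. The parameter $\theta_i$ enters the return of $i'$ and the returns attached to the $2a$ parents of $o$. Each of the latter has derivative at most $2\kappa\Lambda/b$ in absolute value. Hence
\[
|X_o-G(\bar X_1,\bar X_2)|=|\cos2\theta_i-\cos2f|\le2|\sin(\theta_i-f)|\le\frac2\kappa|\nabla_iJ|+\frac{8a\Lambda}{b}.
\]
The function $G$ is $2\Lambda$-Lipschitz in each argument. Lemma \ref{le:xor}, Jensen's inequality given $\omega_o$, and Lemma \ref{le:conc} now yield
\[
\frac1{200}\le\E\big|X_o-G(m(\omega_o^1),m(\omega_o^2))\big|
\le\frac2\kappa\E|\nabla_iJ|+\frac{8a\Lambda}{b}+7\Lambda a^{-1/4}.
\]
Choose $a$ and then $b$ so that the last two terms sum to at most $1/400$. These are absolute constants. Then $\E|\nabla_iJ|^2\ge(\kappa/800)^2=:\epsilon_0$ for every seed. Average over the seed, and fix a realization of the returns and of $i$ that attains at least the mean.
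\end{proof}

\begin{remark}\label{re:smooth}
These returns satisfy the Lipschitz and boundedness assumptions of \cite{jing1}. That paper measures stationarity of $J^\delta(\theta)=\E J(\theta+\delta u)$, where $u$ is standard Gaussian. Here $|\nabla_iJ^\delta-\nabla_iJ|\le D^{3/2}\delta$. So Theorem \ref{th:size} also holds for $J^\delta$, with $\epsilon_0/4$ in place of $\epsilon_0$, whenever $\delta$ is below an absolute constant.
\end{remark}

\section{Lower Bound in the Accuracy}\label{sec:acc}

We now remove all limits on communication. In each episode the algorithm picks any $\theta$ and receives $J_j(\theta)$ and $\nabla J_j(\theta)$ for every $j$. This is more than an episode of Lemma \ref{le:mdp} reveals.

\begin{theorem}\label{th:acc}
There are absolute constants $D$ and $c,C>0$ with the following property. For every $n\ge1$ there is a weakly connected coordination graph with at most $C^n$ agents and $d_i\le Cn$ that satisfies Assumption \ref{as:graph}. For every randomized algorithm that outputs $\theta$ after fewer than $2^n$ episodes, there are returns satisfying Assumption \ref{as:smooth} for which
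\[
\max_i\E\|\nabla_iJ(\theta)\|^2\ge c/n .
\]
In particular, guaranteeing \eqref{eq:goal} takes $2^{\Omega(1/\epsilon)}$ episodes as $\epsilon\to0$.
\end{theorem}

We first build a chain of $n+1$ variables with geometrically decreasing weights. Each variable calls on the next one twice, so approximate stationarity requires a traversal of a binary tree. We then replace the weights by numbers of agents.

Geometric weights were used to force long improvement sequences in \cite{skopalik}. Revealing random directions one at a time is the method of \cite{carmon}. Keeping redundant copies consistent with expanders is familiar from \cite{pippenger}.

\subsection{A Weighted Chain}

Consider words $u$ over $\{1,2\}$ of length $|u|\le n$. A word with $|u|<n$ has three \emph{keys} $w_{u,1},w_{u,2},w_{u,3}$. A word with $|u|=n$ has one key, written both $w_{u,1}$ and $w_{u,3}$. Keys are unit vectors in $\R^p$. They are \emph{admissible} if distinct keys have inner product at most $\alpha$ in absolute value, where $\alpha\le1/200$ is fixed below.

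Let $\sigma(x)=\chi(\|x\|)x/\|x\|$, where $\chi$ is smooth, $\chi(r)=r$ for $r\le9$, $\chi(r)=0$ for $r\ge30$, $0\le\chi(r)\le\min(r,10)$ and $|\chi'|\le1$. Then $\sigma$ is $1$-Lipschitz, $\|\sigma\|\le10$, and its second derivative is bounded independently of $p$. Let $U\ge0$ be the function with $U(0)=0$ and $\nabla U(x)=x\min(1,9/\|x\|)$. We also use three smooth scalar functions.
\begin{itemize}
\item $S=0$ on $(-\infty,1]$, $S=1$ on $[2,\infty)$, and $0\le S'\le2$.
\item $R=0$ on $(-\infty,\tau]$, $R'=3$ on $[2\tau,\infty)$, and $0\le R'\le3$, where $\tau$ is fixed below.
\item $A(z)=1/(1+e^{-z})$, which has $A'\ge1/5$ on $[-\frac12,\frac12]$.
\end{itemize}

For $y=(y_0,\dots,y_n)\in(\R^p)^{n+1}$, define the \emph{features} $z_{u,s}=\langle w_{u,s},\sigma(y_{|u|})\rangle$. For a word $v=us$, let $v^+=(u,s+1)$. Define the \emph{gates}
\[
c_\varnothing=1,\qquad c_{us}=S(z_{u,s})\big(1-S(z_{u,s+1})\big).
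\]
For $0\le\ell\le n$, put
\begin{equation}\label{eq:fl}
f_\ell(y_{\ell-1},y_\ell)=-U(y_\ell)+\sum_{|v|=\ell}c_v\Big[3z_{v,1}+R(z_{v,2})+R(z_{v,3})+S(z_{v,3})A(z_{v^+})\Big].
\end{equation}
The terms with $R$ are omitted for $\ell=n$. The last term is omitted for $\ell=0$, so $f_0$ depends only on $y_0$.

Suppose $k$ admissible keys have inner product at least $1$ with a vector of norm at most $10$. Summing them gives $k\le10\sqrt{k+\alpha k^2}$, so $k\le200$. Near any point, therefore, all but $200$ terms of the sum in \eqref{eq:fl} vanish identically. It follows that $f_\ell\le F$ and $\|\nabla f_\ell\|\le F$ for an absolute constant $F\ge1$ that does not depend on $\tau$. The Lipschitz constant of $\nabla f_\ell$ depends only on $\tau$. Also $f_\ell(0,0)=0$.

Fix a perfect square $\rho\ge100F$, and set $\tau=1/(40\rho)$ and $\alpha=\tau/11$. With $f_{n+1}=0$, define
\[
e_\ell(y)=\nabla_{y_\ell}f_\ell+\rho^{-1}\nabla_{y_\ell}f_{\ell+1}.
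\]

\begin{lemma}\label{le:chain}
For admissible keys, if $\|e_\ell(y)\|\le\tau$ for all $\ell$, then $z_{\varnothing,3}\ge2$.
\end{lemma}

\begin{proof}
Call a word $u$ \emph{open} if $c_u=1$, all other gates of that length are $0$, and $z_{u,3}<2$. If the conclusion fails, the empty word is open. We show that an open word has length less than $n$ and has an open extension by one letter. This is a contradiction.

Let $u$ be open and $\ell=|u|$. Then $\nabla_{y_\ell}f_\ell=-\nabla U(y_\ell)+\sigma'(y_\ell)^\top g$, where $g$ is a combination of the keys of $u$. For $\ell<n$, its coefficients satisfy
\[
g_1=3,\qquad g_2=R'(z_{u,2}),\qquad R'(z_{u,3})\le g_3\le5 .
\]
For $\ell=n$, its single coefficient lies in $[3,5]$. In both cases $\|g\|\le7$, so $\|\nabla U(y_\ell)\|\le7+0.01+\tau<9$. Thus $\|y_\ell\|<9$, and both $\sigma$ and $\nabla U$ are the identity near $y_\ell$. We obtain
\begin{equation}\label{eq:fixed}
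y_\ell=g+\rho^{-1}\nabla_{y_\ell}f_{\ell+1}-e_\ell .
\end{equation}
So each feature of level $\ell$ is within $0.01+\tau+11\alpha<0.1$ of the coefficient of its key in $g$. This coefficient is $0$ for the keys of other words. If $\ell=n$, we get $z_{u,3}\ge2.9$, which is impossible for an open word.

Hence $\ell<n$. Say that a feature is \emph{on} if it is at least $2.9$, and \emph{off} if it lies in $[-0.1,2\tau)$. The feature $z_{u,1}$ is on. Since $R'=3$ on $[2\tau,\infty)$, each of $z_{u,2},z_{u,3}$ is on or off, and $z_{u,3}$ must be off. So exactly one $s\in\{1,2\}$ has $z_{u,s}$ on and $z_{u,s+1}$ off. For $v=us$ we have $c_v=1$, and all other gates of length $\ell+1$ vanish.

No feature of level $\ell$ lies in $[1,2]$, so these gates are locally constant. Consequently
\[
\nabla_{y_\ell}f_{\ell+1}=S(z_{v,3})A'(z_{v^+})\,w_{v^+}.
\]
If $z_{v,3}\ge2$, then \eqref{eq:fixed} gives $z_{v^+}\ge-11\alpha+1/(5\rho)-\tau=6\tau$, although $z_{v^+}$ is off. Therefore $z_{v,3}<2$, and $v$ is open.
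\end{proof}

\subsection{From Weights to Agents}

Layer $\ell\in\{0,\dots,n\}$ is a set $\mathcal{V}_\ell$ of $\rho^{n-\ell}$ actors with parameters in $\R^p$. Each $i\in\mathcal{V}_{\ell-1}$ has a parent $i^*\in\mathcal{V}_\ell$, and each parent has $\rho$ children.

The size of each layer is a square. On it we place the $8$-regular Margulis multigraph, whose second eigenvalue is at most $5\sqrt2$ \cite[Theorem 8.2]{hlw}. Let $\mathcal{E}_\ell$ be its edges, without loops. For any vectors $\xi_i$ with mean $\bar\xi$,
\begin{equation}\label{eq:poincare}
\sum_{ij\in\mathcal{E}_\ell}\|\xi_i-\xi_j\|^2\ge0.9\sum_{i\in\mathcal{V}_\ell}\|\xi_i-\bar\xi\|^2 .
\end{equation}
With $\psi(x)=\sqrt{1+\|x\|^2}$ and a constant $\beta$, define
\begin{equation}\label{eq:net}
J=\sum_{i\in\mathcal{V}_0}f_0(\theta_i)+\frac1\rho\sum_{\ell=1}^n\sum_{i\in\mathcal{V}_{\ell-1}}f_\ell(\theta_i,\theta_{i^*})-\beta\sum_{\ell=0}^n\sum_{ij\in\mathcal{E}_\ell}\psi(\theta_i-\theta_j).
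\end{equation}
Give each term to its own sink, with edges from the actors that appear in it. The graph is weakly connected, has at most $14\rho^n$ agents, and satisfies Assumption \ref{as:graph} with $D=\rho+11$.

\begin{lemma}\label{le:net}
For a large enough absolute constant $\beta$, the following holds for admissible keys. If $\avg_{i\in\mathcal{V}_\ell}\|\nabla_iJ(\theta)\|\le\tau/2$ for all $\ell$, then $\langle w_{\varnothing,3},\sigma(\theta_i)\rangle\ge2$ for some $i\in\mathcal{V}_0$.
\end{lemma}

\begin{proof}
We compare parameters through $\iota(x)=(x,1)/\psi(x)$, which lies on the unit sphere of $\R^{p+1}$. This limits the effect of distant outliers. The first $p$ coordinates of $\iota(x)$ are $\nabla\psi(x)$, and direct expansion gives
\[
\langle x-x',\nabla\psi(x)-\nabla\psi(x')\rangle=\tfrac12\big(\psi(x)+\psi(x')\big)\|\iota(x)-\iota(x')\|^2 .
\]
Since $\psi(x-x')\le\psi(x)+\psi(x')$, it follows that
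\begin{equation}\label{eq:spring}
\langle\nabla\psi(x-x'),\nabla\psi(x)-\nabla\psi(x')\rangle\ge\tfrac12\|\iota(x)-\iota(x')\|^2 .
\end{equation}

Let $J^\circ$ be \eqref{eq:net} without the terms in $\psi$, so that $\|\nabla_iJ^\circ\|\le2F$. Sum $\langle\nabla_iJ^\circ-\nabla_iJ,\nabla\psi(\theta_i)\rangle$ over a layer and use \eqref{eq:spring}. This gives
\[
\frac\beta2\sum_{ij\in\mathcal{E}_\ell}\|\iota(\theta_i)-\iota(\theta_j)\|^2\le(2F+1)|\mathcal{V}_\ell| .
\]
Let $y_\ell$ be the parameter in layer $\ell$ whose image under $\iota$ is closest to the mean image. By \eqref{eq:poincare},
\begin{equation}\label{eq:close}
\avg_{i\in\mathcal{V}_\ell}\|\iota(\theta_i)-\iota(y_\ell)\|\le C/\sqrt\beta .
\end{equation}

Next, $\nabla f_\ell$ is Lipschitz in the images of its arguments under $\iota$, with an absolute constant. Indeed, $f_\ell+U$ is a function of $\sigma(y_{\ell-1})$ and $\sigma(y_\ell)$ with bounded first and second derivatives. The maps $\sigma$ and $\sigma'$ are Lipschitz and vanish outside a fixed ball, so they are Lipschitz in $\iota$. Finally, if $\iota(x)=(\xi,t)$, then $\nabla U(x)=\xi/\max(t,\|\xi\|/9)$, and the denominator is at least $1/10$.

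When $\nabla_iJ$ is averaged over a layer, the terms in $\psi$ cancel. The parent of a uniform actor is uniform in the next layer. Thus \eqref{eq:close} gives
\[
\Big\|e_\ell(y)-\avg_{i\in\mathcal{V}_\ell}\nabla_iJ\Big\|\le C/\sqrt\beta\le\tau/2
\]
for large $\beta$. Lemma \ref{le:chain} now applies to $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:acc}]
List the keys in depth-first order. Under a word $u$, this order is $w_{u,1}$, the keys under $u1$, $w_{u,2}$, the keys under $u2$, and $w_{u,3}$. Call the list $w_1,\dots,w_M$. Then $2^n\le M\le4\cdot2^n$ and $w_M=w_{\varnothing,3}$. Let $J^{[t]}$ be the instance in which the keys after $w_t$ are replaced by $0$.

Suppose that $\theta$ satisfies
\begin{equation}\label{eq:hidden}
\langle w_s,\sigma(\theta_i)\rangle<\tau\quad\text{for all actors $i$ and all $s\ge t$}.
\end{equation}
We claim that every term of $J$ then agrees near $\theta$ with the same term of $J^{[t]}$. A key $w_s$ with $s>t$ can appear in \eqref{eq:fl} inside $S$ or $R$, and these vanish near $\theta$ in both instances. Its only other appearances are in $3z_{v,1}$ or $A(z_{v^+})$. There it is multiplied by $S$ of the feature of $w_{s-1}$, which also vanishes in both instances. This proves the claim.

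Draw the keys independently and uniformly from the unit sphere. Suppose the algorithm queries $\theta^1,\dots,\theta^K$ and outputs $\theta^{K+1}$, where $K+1\le M$. Consider an auxiliary run in which query $t$ is answered from $J^{[t]}$. In this run, $\theta^t$ is independent of $w_t,\dots,w_M$.

For a uniform unit vector $w$ and a fixed $x$ with $\|x\|\le1$, we have $\Pr(\langle w,x\rangle\ge z)\le e^{-pz^2/2}$. So the probability that \eqref{eq:hidden} fails at some $\theta^t$, or that the keys are not admissible, is at most
\[
2\rho^nM^2e^{-p\tau^2/200}+M^2e^{-p\alpha^2/2}.
\]
This is at most $1/2$ for $p=Cn$. On the complementary event, the auxiliary run coincides with the true run, by induction on $t$.

Hence there are fixed admissible keys for which, with probability at least $1/2$, the output satisfies $\langle w_M,\sigma(\theta_i)\rangle<\tau$ for all actors. By Lemma \ref{le:net},
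\[
\sum_{\ell=0}^n\ \avg_{i\in\mathcal{V}_\ell}\E\|\nabla_iJ\|^2\ge\tau^2/8 .
\]
So some actor has $\E\|\nabla_iJ\|^2\ge\tau^2/(8(n+1))$. Scaling all returns by an absolute constant enforces Assumption \ref{as:smooth} and completes the proof.
\end{proof}

\section{Distributed RL with a Guarantee for Every Agent}\label{sec:alg}

\subsection{Local Gradient Ascent with Pauses}

\begin{assumption}\label{as:oracle}
An episode at $\theta$ gives each agent $i$ an estimate of $\nabla_i\hat J_i(\theta)$. Conditionally on the past, the estimate is unbiased and has mean squared error at most $\nu^2$.
\end{assumption}

Let $\mathcal{N}_i=\{i':\cD_i\cap\cD_{i'}\ne\varnothing\}$ be the set of agents that affect a common return with $i$. This relation is symmetric, $i\in\mathcal{N}_i$, and $|\mathcal{N}_i|\le D^2$. A maximum over $\mathcal{N}_i$ takes two exchanges on the learning graph.

In Algorithm \ref{alg}, each agent keeps a score that accumulates its squared gradients. Scores are grouped into bands, and an agent pauses when a member of $\mathcal{N}_i$ is in a higher band. The design combines multiplicative weights \cite{ahk}, the shifting technique \cite{baker}, and a weighted potential in the spirit of \cite{conley}.

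\begin{algorithm}[htbp]
\caption{Distributed RL with Pauses}\label{alg}
\textbf{Input}: number of epochs $P$, band width $W$, number of steps $T$, batch size $m$.
\begin{enumerate}
\item Each agent sets its score $h_i=0$. Repeat Steps 2--4 for $P$ epochs.
\item Agent $i$ obtains $H_i=\max_{i'\in\mathcal{N}_i}\lfloor h_{i'}\rfloor$.
\item For $b=0,\dots,W-1$, reset $\theta=0$ and call $i$ \emph{active} if $\lfloor(\lfloor h_i\rfloor+b)/W\rfloor=\lfloor(H_i+b)/W\rfloor$. Then repeat the following $T$ times. Run $m$ episodes at $\theta$. Every agent averages its estimates into $g_i$, and every active agent sets $\theta_i\leftarrow\theta_i+g_i/D$.
\item Agent $i$ adds to $h_i$ the average $\ell_i$ of $\min(1,\|g_i\|^2/D^2)$ over the $WT$ steps of the epoch.
\end{enumerate}
\end{algorithm}

\subsection{Convergence Result}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:graph}--\ref{as:oracle} hold with at most $N$ agents, where $N\ge2$, and let $0<\epsilon\le1$. Set
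\[
W=\Big\lceil\frac{32D^2(1+2\log_2D)}{\epsilon}\Big\rceil,\quad
T=\Big\lceil\frac{2^{W+7}D^2}{\epsilon}\Big\rceil,\quad
m=1+\Big\lfloor\frac{2^{W+6}\nu^2}{\epsilon}\Big\rfloor,\quad
P=\Big\lceil\frac{8D^2\log_2N}{\epsilon}\Big\rceil .
\]
Then Algorithm \ref{alg} achieves \eqref{eq:goal} with $K=PWTm\le(1+\nu^2)\,2^{C_D/\epsilon}\log N$ episodes, where $C_D$ depends only on $D$.
\end{theorem}

\begin{proof}
Condition on the start of an epoch. Put $\mu_i=2^{h_i}$ and $Z=\sum_i\mu_i$. Let $a_i$ be the average of $\|\nabla_iJ\|^2$ over the epoch. We first show that
\begin{equation}\label{eq:epoch}
\sum_i\mu_i\E a_i\le\epsilon Z/16 .
\end{equation}

\emph{Active agents.} Fix $b$. Let $k_i=\lfloor(\lfloor h_i\rfloor+b)/W\rfloor$ and $v_i=2^{Wk_i-b}$, so that $v_i\le\mu_i\le2^Wv_i$. All active members of a set $\cA_j$ have the same $k_i$. Let $v^{(j)}$ be their common weight $v_i$, or $0$ if there are none, and define $\Phi=\sum_jv^{(j)}J_j$. Then $\sup\Phi-\Phi(0)\le DZ$.

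For an active $i$, every $j\in\cD_i$ has $v^{(j)}=v_i$. By smoothness of the $J_j$, one step therefore increases $\Phi$ by at least
\[
\sum_{i\text{ active}}v_i\Big(\frac{\langle\nabla_iJ,g_i\rangle}{D}-\frac{\|g_i\|^2}{2D}\Big)
=\frac1{2D}\sum_{i\text{ active}}v_i\big(\|\nabla_iJ\|^2-\|g_i-\nabla_iJ\|^2\big).
\]
Summing over the $T$ steps gives
\[
\avg_{t}\sum_{i\text{ active}}\mu_i\E\|\nabla_iJ\|^2\le2^W\Big(\frac{2D^2}{T}+\frac{\nu^2}{m}\Big)Z\le\frac{\epsilon Z}{32}.
\]

\emph{Paused agents.} Let $\mu_i^*=\max_{i'\in\mathcal{N}_i}\mu_{i'}$, so that $\sum_i\mu_i^*\le D^2Z$. Agent $i$ pauses for at most $H_i-\lfloor h_i\rfloor\le1+\log_2(\mu_i^*/\mu_i)$ values of $b$. By Jensen's inequality,
\[
\sum_i\mu_i\log_2(\mu_i^*/\mu_i)\le2Z\log_2D .
\]
Since $\|\nabla_iJ\|\le D$, pauses contribute at most $D^2(1+2\log_2D)Z/W\le\epsilon Z/32$ to the left side of \eqref{eq:epoch}. This proves \eqref{eq:epoch}.

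\emph{Scores.} We have $\big|\min(D,\|g_i\|)-\|\nabla_iJ\|\big|\le\|g_i-\nabla_iJ\|$ and $2\nu^2/m\le\epsilon/32$. Hence
\begin{equation}\label{eq:compare}
D^2\E\ell_i\le2\E a_i+\epsilon/32,\qquad \E a_i\le2D^2\E\ell_i+\epsilon/32 .
\end{equation}
Since $2^{\ell_i}\le1+\ell_i$, the first inequality and \eqref{eq:epoch} show that an epoch multiplies $Z$ by at most $1+5\epsilon/(32D^2)$ in expectation. After $P$ epochs,
\[
\E h_i\le\log_2\E Z\le\log_2N+\frac{\epsilon P}{4D^2}\qquad\text{for every }i.
\]
By the second inequality of \eqref{eq:compare}, the left side of \eqref{eq:goal} is at most $2D^2\log_2N/P+\epsilon/2+\epsilon/32\le\epsilon$.
\end{proof}

\subsection{Discussion of Optimality}

Fix $D$ at least as large as in Theorems \ref{th:size} and \ref{th:acc}. Consider distributed algorithms with exact local gradients and two exchanges per episode. Let $K^*(N,\epsilon)$ be the least number of episodes with which such an algorithm guarantees \eqref{eq:goal} on all networks of at most $N$ agents that satisfy Assumptions \ref{as:graph} and \ref{as:smooth}, with any policy dimensions.

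\begin{corollary}\label{co}
There are constants $c,C>0$ such that, for all $\epsilon\le c$ and $N\ge2^{C/\epsilon}$,
\[
c\big(2^{c/\epsilon}+\log N\big)\ \le\ K^*(N,\epsilon)\ \le\ 2^{C/\epsilon}\log N .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:upper} with $\nu=0$. The lower bound follows from Theorem \ref{th:size}, and from Theorem \ref{th:acc} with $n$ the integer part of a small multiple of $1/\epsilon$.
\end{proof}

Thus $\log N$ cannot be replaced by $o(\log N)$, whatever dependence on $\epsilon$ is allowed. Likewise $2^{O(1/\epsilon)}$ cannot be replaced by $2^{o(1/\epsilon)}$, even if a factor $N^{o(1)}$ is allowed.

\begin{remark}
Suppose, as in \cite{jing1}, that the returns are only bounded and Lipschitz and are observed with noise of bounded variance. Fix these bounds, $D$, $\max_id_i$ and the smoothing radius $\delta$. After a scaling independent of $N$, the functions $J_j^\delta$ satisfy Assumption \ref{as:smooth}. This follows from \cite[Lemma 2]{nesterov}, applied in the variables of $\cA_j$. The one-point oracle satisfies Assumption \ref{as:oracle} for $J^\delta$, with $\nu$ independent of $N$ \cite[Lemmas 2 and 3]{jing1}. So Theorem \ref{th:upper} applies to $J^\delta$. By Remark \ref{re:smooth}, for large $D$ and small fixed $\delta$ and $\epsilon$, the distributed complexity of \eqref{eq:goal} for $J^\delta$ in that setting is $\Theta(\log N)$ episodes.
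\end{remark}

\section{Conclusions}\label{sec:conc}

Local value-functions give each agent its exact gradient from local data. We showed that no distributed algorithm can turn this into a size-independent guarantee for each agent on all graphs with bounded reachable sets. In the worst case, such a guarantee costs logarithmically many episodes in the network size and exponentially many in $1/\epsilon$, and one algorithm attains both dependences.

Several questions remain open. Corollary \ref{co} does not decide whether the two costs add or multiply. Theorem \ref{th:size} does not apply to centralized algorithms. Theorem \ref{th:acc} uses returns that are not bounded below. Finally, both lower bounds need a large constant $D$ and graphs with expansion, so they do not cover lattices.

\begin{thebibliography}{99}
\bibitem{qu} G.~Qu, A.~Wierman, and N.~Li, ``Scalable reinforcement learning of localized policies for multi-agent networked systems,'' in \emph{Learning for Dynamics and Control}, 2020.
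\bibitem{tang} Y.~Tang, Z.~Ren, and N.~Li, ``Zeroth-order feedback optimization for cooperative multi-agent systems,'' arXiv:2011.09728, 2020.
\bibitem{jing1} G.~Jing, H.~Bai, J.~George, A.~Chakrabortty, and P.~K. Sharma, ``Distributed cooperative multi-agent reinforcement learning with directed coordination graph,'' arXiv:2201.04962, 2022.
\bibitem{jing2} G.~Jing, H.~Bai, J.~George, A.~Chakrabortty, and P.~K. Sharma, ``Distributed multi-agent reinforcement learning based on graph-induced local value functions,'' arXiv:2202.13046, 2022.
\bibitem{gallay} T.~Gallay and S.~Slijep\v{c}evi\'c, ``Distribution of energy and convergence to equilibria in extended dissipative systems,'' arXiv:1212.1573, 2012.
\bibitem{balliu} A.~Balliu, T.~Boudier, F.~d'Amore, F.~Kuhn, D.~Olivetti, G.~Schmid, and J.~Suomela, ``Distributed algorithms for potential problems,'' arXiv:2507.12038, 2025.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, vol.~184, 2020.
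\bibitem{zhou} Z.~Zhou, Z.~Chen, Y.~Lin, and A.~Wierman, ``Convergence rates for localized actor-critic in networked Markov potential games,'' arXiv:2303.04865, 2023.
\bibitem{simon} R.~S. Simon and G.~Tomkowicz, ``A Bayesian game without $\epsilon$-equilibria,'' \emph{Israel Journal of Mathematics}, vol.~227, 2018.
\bibitem{gamarnik} D.~Gamarnik and M.~Sudan, ``Limits of local algorithms over sparse random graphs,'' \emph{Annals of Probability}, vol.~45, 2017.
\bibitem{lps} A.~Lubotzky, R.~Phillips, and P.~Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol.~8, 1988.
\bibitem{lp} E.~Lubetzky and Y.~Peres, ``Cutoff on all Ramanujan graphs,'' \emph{Geometric and Functional Analysis}, vol.~26, 2016.
\bibitem{bsv} \'A.~Backhausz, B.~Szegedy, and B.~Vir\'ag, ``Ramanujan graphings and correlation decay in local algorithms,'' \emph{Random Structures \& Algorithms}, vol.~47, 2015.
\bibitem{skopalik} A.~Skopalik and B.~V\"ocking, ``Inapproximability of pure Nash equilibria,'' in \emph{ACM Symposium on Theory of Computing}, 2008.
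\bibitem{pippenger} N.~Pippenger, ``On networks of noisy gates,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 1985.
\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bulletin of the American Mathematical Society}, vol.~43, 2006.
\bibitem{ahk} S.~Arora, E.~Hazan, and S.~Kale, ``The multiplicative weights update method: A meta-algorithm and applications,'' \emph{Theory of Computing}, vol.~8, 2012.
\bibitem{baker} B.~S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{Journal of the ACM}, vol.~41, 1994.
\bibitem{conley} C.~T. Conley and O.~Tamuz, ``Unfriendly colorings of graphs with finite average degree,'' \emph{Proceedings of the London Mathematical Society}, vol.~122, 2021.
\bibitem{nesterov} Y.~Nesterov and V.~Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Foundations of Computational Mathematics}, vol.~17, 2017.
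\end{thebibliography}

\end{document}
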